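# Sharp Limits on Improving the Spectrally-Corrected and Regularized Minimum Variance Portfolio for the Spiked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Huang's spectrally-corrected and regularized global minimum variance portfolio (SCRGMVP) uses one parameter for all upward spikes of the covariance matrix and one for all downward spikes. We determine by how much its optimally tuned limiting variance can be reduced. The returns are Gaussian, the spikes are fixed, distinct and supercritical, and the ratio of dimension to sample size tends to $J\in(0,1)$. For every $J$, the SCRGMVP can be strictly worse than the sample covariance portfolio. Its variance is at most twice that of the sample portfolio, and at most three times that obtained by tuning every spike separately. Both constants are sharp as $J\to1$, and neither is lowered by any fixed number of parameters of the same kind. The largest factor that arbitrary spectral shrinkage can gain is $3\sqrt3/(4\sqrt{1-J})+O(1)$. Linear shrinkage already gains this factor, and no portfolio rule gains more when the eigenvectors are uniformly oriented given their overlaps with the budget vector.

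## 1. Introduction

In the theory of Markowitz [1], one efficient portfolio requires no forecast of returns. For $M$ assets with covariance matrix $\Sigma$, this global minimum variance portfolio (GMVP) minimizes $w^T\Sigma w$ subject to $w^T\mathbf 1=1$. Its weights are
$$w_{\rm GMVP}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^T\Sigma^{-1}\mathbf 1}.$$
Suppose that $\Sigma$ is replaced by the sample covariance matrix $S$ of $n$ Gaussian observations, with $M/n\to J<1$. The variance is then inflated by the factor $1/(1-J)$; see [2].

One line of work reduces this loss by changing all eigenvalues of $S$, linearly [3] or nonlinearly [4]. A second line assumes that $\Sigma$ differs from the identity by finitely many spikes. It flattens the bulk of the sample spectrum and adjusts only the outliers. Donoho, Gavish and Johnstone [5] found the best adjustments for many matrix losses, and Donoho and Ghorbani [6] obtained worst-case portfolio guarantees. Yang, McKay and Couillet [7, 8] minimized the limiting variance with one parameter per spike. These papers concern upward spikes.

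Li and Huang [9] admit downward spikes as well. They use just two parameters, one for each sign, and report simulations in which their portfolio beats the sample portfolio and several shrinkage portfolios. This leaves open what the restriction to two parameters costs, and how much any other method could gain.

We answer both questions with sharp worst-case ratios. The limiting variance of the optimally tuned SCRGMVP exceeds that of a competitor by at most the following factor.

| Competitor | Worst-case factor |
|---|---|
| Sample covariance portfolio | $2$, as a supremum over $J$ |
| Best tuning with one parameter per spike | $3$, as a supremum over $J$ |
| Best spectral shrinkage, or any rule under uniform orientation | $\dfrac{3\sqrt3}{4\sqrt{1-J}}+O(1)$ |

The last row remains true when the SCRGMVP is replaced by the spike-by-spike optimum of [7, 8], extended to both signs. Large losses require downward spikes: without them, the SCRGMVP is within a factor $4/3$ of the true GMVP.

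That bulk eigenvectors carry information about the spikes was observed by Monasson and Villamaina [10]. Optimal spectral filters for regression are studied in [11, 12]. We know of no earlier worst-case comparison of the kind given here.

Section 2 defines the portfolios. Section 3 gives the assumptions and theorems, Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. SCRGMVP and Its Competitors under the Spiked Model

We observe $n$ independent $N(\mu,\Sigma)$ vectors. After normalizing the noise variance,
$$\Sigma=I_M+\sum_{j=1}^r\lambda_jv_jv_j^T,\qquad e:=\frac{\mathbf 1}{\sqrt M}=\sum_{j=0}^r\sqrt{b_j}\,v_j,$$
where $v_0,\dots,v_r$ are orthonormal and $\sum_jb_j=1$. Put $\lambda_0=0$ and $\ell_j=1+\lambda_j$. A spike is *upward* if $\lambda_j>0$ and *downward* if $\lambda_j<0$.

A *spectral portfolio* is defined by a continuous function $f$ on $(0,\infty)$:
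$$\hat w_f=\frac{f(S)\mathbf 1}{\mathbf 1^Tf(S)\mathbf 1},\qquad M\hat w_f^T\Sigma\hat w_f=\frac{e^Tf(S)\Sigma f(S)e}{(e^Tf(S)e)^2}.\tag{2.1}$$
The sample portfolio has $f(x)=1/x$. Linear shrinkage has $f(x)=1/(x+\eta)$ with $\eta\ge0$.

Let $u_j$ be the sample eigenvector associated with spike $j$. A *spike correction* uses, in place of $f(S)$, the matrix
$$I_M+\sum_{j=1}^r(h_j-1)u_ju_j^T,\qquad h\in\mathbb R^r.\tag{2.2}$$
The SCRGMVP is the spike correction with
$$h_j=\frac1{1+\gamma_1\lambda_j}\quad(\lambda_j>0),\qquad h_j=\frac1{1+\gamma_2\lambda_j}\quad(\lambda_j<0).\tag{2.3}$$
As in [9], $\gamma_1$ and $\gamma_2$ range over all positive values for which these expressions are defined.

We also consider a *$K$-group* version, for $K\ge2$. It divides the spikes in any way into at most $K$ groups and uses $h_j=1/(1+\gamma\lambda_j)$, with a separate $\gamma>0$ for each group.

## 3. Limiting Portfolio Risk and Sharp Bounds on Its Improvement

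**Assumption 3.1.** $M,n\to\infty$ and $M/n\to J\in(0,1)$.

We write $s=\sqrt J$ and $\kappa=1/(1-J)$.

**Assumption 3.2.** The numbers $r,\lambda_j,b_j$ do not depend on $M$. The spikes are distinct and lie in $(-1,-s)\cup(s,\infty)$. Moreover, $b_0\ge0$ and $b_1,\dots,b_r>0$.

The conditions on the spikes are those of [9]. A spike with zero overlap would drop out of the risk formulas below. We call such a list $(\lambda_j,b_j)$ a *model*. Suprema over models are always taken after the limit $M\to\infty$.

Let $\mu_0$ be the Marchenko–Pastur law on $[(1-s)^2,(1+s)^2]$. Put $a_0=0$, $\rho_0=1$ and, for $j\ge1$,
$$a_j=\frac{\lambda_j^2-J}{\lambda_j(\lambda_j+J)},\quad x_j=\ell_j\Big(1+\frac J{\lambda_j}\Big),\quad \rho_j(x)=\frac{J\ell_j}{\lambda_j(x_j-x)},\quad \mu_j=a_j\delta_{x_j}+\rho_j\mu_0 .$$
We use the following known results.

**Fact 1** ([13] for (a); [14, 15] for (b)). *Under Assumptions 3.1 and 3.2, the following hold almost surely.*

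*(a) For each $j\ge1$, one eigenvalue of $S$ tends to $x_j$. The other eigenvalues approach the support of $\mu_0$ uniformly, and their empirical law tends to $\mu_0$.*

*(b) For continuous $f$ and $0\le i,j\le r$, we have $v_i^Tf(S)v_j\to1_{\{i=j\}}\int f\,d\mu_j$. For $t\ge0$, the probability measures $\mu_j$ satisfy*
$$\int\frac{d\mu_j(x)}{x+\eta}=\frac1{\eta+\ell_j\omega},\qquad\text{where }\ \omega=1-\frac J{1+t},\quad\eta=t\omega.\tag{3.1}$$

Write $m_j=\int f\,d\mu_j$. By Fact 1, the risk (2.1) tends to $R(f)=Y(f)/X(f)^2$ whenever $X(f)\ne0$, where
$$X(f)=\sum_{j=0}^rb_jm_j,\qquad Y(f)=\sum_{j=0}^rb_j\Big(\int f^2d\mu_j+\lambda_jm_j^2\Big).$$
We set $R(f)=\infty$ if $X(f)=0$. A spike correction corresponds to $f=1$ near the bulk and $f=h_j$ near $x_j$. For (2.3), $X$ and $Y$ are the limits in [9, Theorem 1].

We use the following notation for the limiting risks.

- $R(\gamma_1,\gamma_2)$ is the risk of (2.3), and $R_{\rm SCR}$ is its infimum.
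- $R_K$ is the infimum over all $K$-group rules, including the choice of groups.
- $R_{\rm sep}$, $R_{\rm lin}$ and $R_{\rm sp}$ are the infima over all spike corrections, all linear shrinkage intensities and all continuous $f$, respectively.
- $R_{\rm sam}$ is the risk of the sample portfolio.
- $R_{\rm or}=1/\sum_{j=0}^rp_j$ is the risk of the true GMVP, where $p_j=b_j/\ell_j$.

Thus $R_{\rm or}\le R_{\rm sp}\le R_{\rm sep}\le R_K\le R_{\rm SCR}$, and $R_{\rm sp}\le R_{\rm lin}$.

**Theorem 1.** *Let Assumptions 3.1 and 3.2 hold. Put $\theta_0=1$ and $\theta_j=J/\lambda_j^2$ for $j\ge1$. Let $U=\sum_{j=0}^rb_j\theta_j$ and $W=\sum_{j=0}^rb_j\theta_j\ell_j$.*

*(a) The best spike correction is $h_j=(W/U-1)J/\lambda_j+(W/U)(1-J)/\ell_j$, and*
$$\frac1{R_{\rm sep}}=\sum_{j=1}^rp_j(1-\theta_j)+\frac{U^2}W .$$
*Moreover, $R_{\rm sep}\le R_{\rm sam}=\kappa R_{\rm or}$.*

*(b) We have $R(1,1)\le\{1+J/(1-J)^2\}R_{\rm or}$, with equality for $r=1$, $b_1=1$ and $\lambda_1=-(1+J)/2$.*

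*(c) If there is no downward spike, then $R(1,1)\le\frac43R_{\rm or}$.*

Part (a) is the optimization of [7, 8], carried out for both signs. The optimal $h_j$ need not be positive. Separate tuning never loses to the sample portfolio, and the next theorem shows that two parameters do not preserve this property.

**Theorem 2.** *Under Assumptions 3.1 and 3.2, $R_{\rm SCR}\le2R_{\rm sam}$. For every $J\in(0,1)$, the supremum over models with just two spikes, both downward, satisfies*
$$\sup\frac{R_{\rm SCR}}{R_{\rm sam}}\ge1+\frac{J^2(1-J)}{1-J+J^2}>1.$$
*For every $J>1/2$ and $K\ge2$, the supremum of $R_K/R_{\rm sam}$ over all models is at least $2J$.*

**Theorem 3.** *Under Assumptions 3.1 and 3.2, $R_{\rm SCR}\le3R_{\rm sep}$. For every fixed $K\ge2$,*
$$\lim_{J\to1}\ \sup_{\rm models}\frac{R_K}{R_{\rm sep}}=\lim_{J\to1}\ \sup_{\rm models}\frac{R_{\rm SCR}}{R_{\rm sep}}=3 .$$

The examples that approach $2$ and $3$ contain many downward spikes, whose eigenvalues $\ell_j$ lie on widely separated scales. One parameter $\gamma$ can tune only one of these scales.

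**Theorem 4.** *There is an absolute constant $C$ such that, for every $J\in(0,1)$, the suprema over models satisfying Assumption 3.2 obey*
$$\frac{3\sqrt3}{4\sqrt{1-J}}-C\le\sup\frac{R_{\rm sep}}{R_{\rm lin}}\le\sup\frac{R_{\rm SCR}}{R_{\rm sp}}\le\frac{3\sqrt3}{4\sqrt{1-J}}+C .$$
*The lower bound needs only one upward and one downward spike.*

A rule that ignores the data can equal the true GMVP for one particular set of eigenvectors. To cover arbitrary rules, we therefore randomize the orientation.

**Theorem 5.** *Let Assumptions 3.1 and 3.2 hold. Rotate $v_0,\dots,v_r$ by a Haar-distributed orthogonal matrix that fixes $\mathbf 1$. Let $\hat w$ be any measurable function of the sample with $\hat w^T\mathbf 1=1$. It may depend on the nonrandom quantities $\mu,J,\lambda_j,b_j$. Then, for an absolute constant $C$,*
$$\Pr\Big\{R_{\rm SCR}\le\Big(\frac{3\sqrt3}{4\sqrt{1-J}}+C\Big)\,M\hat w^T\Sigma\hat w\Big\}\to1 .$$

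## 4. Numerical Examples

The values below are evaluated from the limiting formulas. They are not simulations.

### 4.1. Comparison with the Sample Portfolio

Take $J=1/2$, $\lambda_1=-3/4$, $\lambda_2=-1+\epsilon$, $b_0=0$ and $b_2/b_1=16\epsilon/3$. As $\epsilon\to0$, Theorem 1 and Appendix B give
$$R_{\rm or}\to\tfrac3{28},\qquad R_{\rm sep}\to\tfrac3{20},\qquad R_{\rm sam}\to\tfrac3{14},\qquad R_{\rm SCR}\to\tfrac14 .$$
The optimally tuned SCRGMVP has $7/6$ times the variance of the sample portfolio and $5/3$ times that of separate tuning.

### 4.2. Comparison with Linear Shrinkage

Take $J=0.81$. Let two spikes approach $-0.9$ and $0.9$, with overlaps $3/4$ and $1/4$ respectively. Then $R_{\rm sep}$ and $R_{\rm SCR}$ tend to $0.55$, the risk of equal weights. By (A.2) with $t=1/2$, the portfolio built from $S+0.23I$ has risk about $0.248$. This intensity is chosen for portfolio variance and is not the Frobenius-optimal intensity of [3].

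## 5. Conclusion

In the Gaussian spiked model of Section 3, the two-parameter form costs at most a factor $3$ relative to separate tuning. It can make the portfolio almost twice as risky as the sample portfolio. The explicit correction in Theorem 1(a) removes both losses. Flattening the bulk costs more when $J$ is near one: its worst-case price is $3\sqrt3/(4\sqrt{1-J})+O(1)$. The constants in Theorems 2–4 are sharp as $J\to1$. We have not determined the exact worst-case ratios at each fixed $J$.

## Appendix A. Proof of Theorem 1

Write $E=1/R$ for each of the risks above, and put $\psi(y)=2y-y^2$. We omit the index $j$ when treating one spike. Direct expansion gives
$$E(f)=\max_{\tau\in\mathbb R}\sum_{j=0}^rp_j\Pi_j(\tau f),\qquad\Pi_j(f)=1-(1-\ell_jm_j)^2-\ell_j\int(f-m_j)^2d\mu_j,\tag{A.1}$$
because $\sum_jp_j\Pi_j=2X-Y$. We call $\Pi_j(\tau f)$ the *score* of component $j$ at scale $\tau$. Every $E$ is homogeneous of degree one in $(p_j)$. When computing ratios, we may therefore specify a model by unnormalized masses $p_j$.

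**Linear shrinkage.** For $f=1/(x+\eta)$, differentiating (3.1) gives $\int f^2d\mu_j=(1+\ell_j\,d\omega/d\eta)m_j^2$. Since $\eta+\omega=1+t-J$, we have $1+d\omega/d\eta=dt/d\eta$. Hence
$$E(f)=\Big(1-\frac J{(1+t)^2}\Big)\frac{\big(\sum_jb_j/(t+\ell_j)\big)^2}{\sum_jb_j\ell_j/(t+\ell_j)^2}.\tag{A.2}$$
At $t=0$ this gives $E_{\rm sam}=(1-J)\sum_jp_j$.

**Spike corrections.** For a spike, put
$$c=\frac{J\ell}{\lambda+J},\qquad d=\frac{\lambda\ell}{\lambda+J}>0,\qquad z=c+dh=\ell+d(h-1).$$
These quantities satisfy
$$\theta d=1-a,\quad(1-\theta)d=a\ell,\quad c=\lambda(1-a),\quad J-c^2=\frac{J(1-J)(\lambda^2-J)}{(\lambda+J)^2}.$$
An upward spike has $J<c<s$, and a downward spike has $-s<c<0$.

Consider a variable equal to $\ell$ with probability $\theta$ and to $z$ otherwise. Its mean is $\ell m$. Its variance is $\ell a(1-a)(h-1)^2$, which is the last term of $\Pi_j(f)$. Thus the score at scale $\tau$ is
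$$\theta\psi(\tau\ell)+(1-\theta)\psi(\tau z),\tag{A.3}$$
and component $0$ has score $\psi(\tau)$. Also,
$$X=U+\sum_{j\ge1}p_j(1-\theta_j)z_j,\qquad Y=W+\sum_{j\ge1}p_j(1-\theta_j)z_j^2.\tag{A.4}$$

Since the $z_j$ are arbitrary in a spike correction,
$$E_{\rm sep}=\max_\tau\sum_{j=0}^rp_j\{1-\theta_j(1-\tau\ell_j)^2\}.\tag{A.5}$$
The maximum is attained at $\tau_*=U/W$, with $z_j=1/\tau_*$. Solving for $h_j$ gives the formula in (a). Taking $\tau=1$ gives $E_{\rm sep}\ge(1-J)\sum_jp_j$, which completes (a).

**The choice $\gamma=(1,1)$.** Here $h=1/\ell$, and the two-valued variable has mean $1+c$ and variance $\kappa(J-c^2)$. The score is therefore
$$2\tau(1+c)-\tau^2\{2c+\kappa(1-Jc^2)\}.\tag{A.6}$$
Put $e_0=(1-J)^2/(1-J+J^2)$. At $\tau=\kappa e_0\in(0,1)$, expression (A.6) equals $e_0+\kappa J\tau^2(c+J)^2$, and $\psi(\tau)\ge\tau\ge e_0$. This proves the inequality in (b), since $1/e_0=1+J/(1-J)^2$. For $\lambda=-(1+J)/2$, the mean is $1-J$ and the variance is $J$, which gives equality.

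At $\tau=1/2$, an upward spike has score
$$1-\tfrac14\{(1-c)^2+\kappa(J-c^2)\}\ge1-\tfrac14\{(1-J)+J\}=\tfrac34 .$$
Since $\psi(1/2)=3/4$, part (c) follows. ∎

We record two scores for later use. Let $\Pi^{(1)}$ be the score of $\gamma=(1,1)$ at scale $1-J$. For a spike, (A.6) gives
$$\Pi^{(1)}=(1-J)\{1-J+J(1+c)^2\}.\tag{A.7}$$
In particular, $\Pi^{(1)}\ge1-J$ for upward spikes. The same bound holds for component $0$.

By continuity, the values $\gamma_1=\infty$ and $\gamma_2=0$ may be used in lower bounds for $E_{\rm SCR}$. With $\gamma_1=\infty$, an upward spike has $h=0$ and score
$$\nu c\,\{2\tau-(1+c)\tau^2\},\qquad\nu=\ell/\lambda .\tag{A.8}$$
Here $\nu c=c+c/\lambda\le2$.

## Appendix B. Proof of Theorem 2

**Upper bound.** Let $\Pi^{(2)}$ be the score of $\gamma=(\infty,1/2)$ at scale $1$. We show that $\Pi^{(1)}+\Pi^{(2)}\ge1-J$ for every component. Summing with weights $p_j$ then gives $2E_{\rm SCR}\ge E_{\rm sam}$.

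For component $0$ and for upward spikes, $\Pi^{(2)}\ge0$, which suffices.

For a downward spike, put $u=-\lambda$. Then $h=2/(2-u)$ satisfies $h\le2$ and $uh\ge2u^2\ge2J$. Also $d=u|c|/J=u(1-u)/(u-J)\le1$. Thus $2|c|\le dh\le2$, and so $(1-z)^2\le(1+c)^2$. Using $\theta\ge J$, (A.3) and (A.7), we obtain
$$\Pi^{(2)}=1-J-(1-\theta)(1-z)^2\ge1-J-(1-J)(1+c)^2\ge1-J-\Pi^{(1)}.$$

**Two spikes.** For $Y>0$ and $m\ge0$, the Cauchy–Schwarz inequality gives
$$\frac{(X+mz)^2}{Y+mz^2}\le\frac{X^2}Y+m.\tag{B.1}$$
So deleting the terms containing $z_j$ from (A.4) lowers $X^2/Y$ by at most $p_j(1-\theta_j)$.

Take $p_0=0$, $\lambda_1=-(1+J)/2$, $p_1=1$, $\ell_2=\epsilon$ and $p_2=\kappa(1-e_0)$. Let $\epsilon\to0$, with $\gamma_2$ depending arbitrarily on $\epsilon$. After passing to a subsequence, one of two cases occurs.

- If $\gamma_2\to1$, delete $z_2$. By (B.1) and Theorem 1(b), $E\le(1-e_0)+e_0+o(1)$.
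- If $\gamma_2$ stays away from $1$, then $h_2$ is bounded and $z_2\to0$. Spike 2 contributes $o(1)$ to $X$ and $Y$, while $W$ is bounded below. Hence $E\le p_1+o(1)$.

Thus $\limsup E_{\rm SCR}\le1$. On the other hand,
$$E_{\rm sam}=2-J-e_0=1+\frac{J^2(1-J)}{1-J+J^2}.$$

**Many spikes.** The following construction is also used in Appendix C.

**Lemma B.1.** *Fix $J$, $K$, $N$, $A>0$ and a base model. Add $N$ spikes with $\ell_i=\epsilon^i$, $1\le i\le N$, each of mass $\kappa A/N$. As $\epsilon\to0$, both $E_{\rm sam}$ and $E_{\rm sep}$ increase by $A+o(1)$, whereas*
$$\limsup_{\epsilon\to0}E_K\le\frac{KA}N+\sup_{(X_0,Y_0)}\ \max_{A'\in\{0,A\}}\frac{(X_0+\kappa A')^2}{Y_0+\kappa^2A'}.$$
*Here $(X_0,Y_0)$ ranges over the values of (A.4) for the base model, with $h_j=1/(1+\gamma_j\lambda_j)$ and arbitrary $\gamma_j>0$.*

*Proof.* The new spikes satisfy $p_i(1-\theta_i)\to A/N$, and they contribute $o(1)$ to $U$ and $W$. This proves the first assertion.

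If spike $i$ is given the parameter $\gamma$, then
$$z_i=c_i+\frac{d_i/\ell_i}{1+y_i},\qquad y_i=(1-\gamma)(\epsilon^{-i}-1),$$
where $c_i\to0$ and $d_i/\ell_i\to\kappa$. Take any sequence of $K$-group rules. Pass to a subsequence on which the grouping is fixed and every $y_i$ converges in $[-\infty,\infty]$.

Within one group, at most one $y_i$ has a finite nonzero limit. Delete the corresponding $z_i$, at a total cost of at most $KA/N+o(1)$. Every other new $z_i$ tends to $0$ or to $\kappa$. What remains is
$$X=X_0+\kappa A'+o(1),\qquad Y=Y_0+\kappa^2A'+o(1)$$
for some $A'\in[0,A]$. The errors are negligible, because $Y_0$ is bounded below and $X_0^2/Y_0$ is bounded above. Finally, $(X_0+\kappa A')^2/(Y_0+\kappa^2A')$ is convex in $A'$, so it is largest at an endpoint. ∎

Let $J>1/2$ and $A=2J-1$. As the base model, take $b_0=0$ and two spikes with overlaps $1/2$, one of each sign. Let $\epsilon\to0$, then $N\to\infty$, and then let the base spikes tend to $\pm s$.

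In the base model, $U\to1$, $W\to1$, $p_j(1-\theta_j)\to0$ and $\sum_jp_j\to\kappa$. Hence $E_{\rm sam}\to1+A=2J$. By Lemma B.1 and (B.1), the upper limit of $E_K$ is at most
$$\max\Big\{1,\frac{(1+\kappa A)^2}{1+\kappa^2A}\Big\}=1,$$
since $1+\kappa A=\kappa J$ and $1+\kappa^2A=\kappa^2J^2$. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** For $J\le1/2$, Theorem 1(b) gives $R_{\rm SCR}\le3R_{\rm or}\le3R_{\rm sep}$.

Now let $J>1/2$. Let $\Pi^{(3)}$ be the score of $\gamma=(\infty,0)$ at scale $(1+\tau_*)/2$. By (A.1) and (A.5), it suffices to show for every component that
$$\Delta:=\Pi^{(1)}+2\Pi^{(3)}-1+\theta(1-\tau_*\ell)^2\ge0 .$$

*Component $0$.* Here $2\Pi^{(3)}=2-(1-\tau_*)^2/2$, so $\Delta\ge0$.

*Upward spikes.* Put $y=\tau_*-1$, so that $\theta(1-\tau_*\ell)^2=J(1+\nu y)^2$. From $\Pi^{(1)}\ge1-J$ and (A.8),
$$\Delta/\nu\ge2c(1-c)+2(J-c^2)y+\{J\nu-c(1+c)/2\}y^2 .$$
We have $J\nu\ge c$ and $0<J-c^2\le c(1-c)$. The right side is therefore at least $c(1-c)(2-|y|)^2/2\ge0$.

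*Downward spikes.* For $h=1/\ell$ we have $(1-J)z=1-Jc$. Also $(1-\theta)|c|=a\ell J/|\lambda|\le\ell$. Hence (A.3) gives
$$\Pi^{(1)}\ge(1-\theta)(1-J^2c^2)\ge1-\theta-\ell .$$
Put $y=\tau_*\ell>0$. Then $\Pi^{(3)}=\psi((y+\ell)/2)$, and so
$$\Delta\ge(\theta-\tfrac12)y^2+(2-2\theta-\ell)y+\ell-\tfrac12\ell^2 .$$
Here $\theta>1/2$ and $\ell<1/2$. If $2-2\theta\ge\ell$, all coefficients are nonnegative. Otherwise $\theta>3/4$, and
$$\Delta\ge\tfrac14y^2-\ell y+\ell-\tfrac12\ell^2\ge\ell-\tfrac32\ell^2>0 .$$

**Sharpness.** Put $\delta=1-s$, $q=\sqrt\delta$ and $A=1/(2q)$. Apply Lemma B.1 to a base model with $p_0=0$, a downward spike of mass $1/\delta$ and an upward spike of mass $q$. After letting $\epsilon\to0$ and $N\to\infty$, let these two spikes tend to $-s$ and $+\infty$. Then $U\to1$, $W\to\delta+Jq$, and
$$E_{\rm sep}\to A+q+\frac1{\delta+Jq}.$$
As $J\to1$, this limit is $(3+o(1))/(2q)$.

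By (B.1), the $z$-terms of the downward base spike can be deleted at vanishing cost. The upward base spike has $p(1-\theta)\to q$, and $z>c>J$ for every $\gamma>0$. Bounding the three terms of the numerator separately shows that the upper limit of $\sqrt{E_K}$ is at most
$$\max_{A'\in\{0,A\}}\Big\{\frac1{\sqrt{q(J+J^2)+\kappa^2A'}}+\sqrt q+\sqrt{A'}\Big\}.$$
As $J\to1$, this is $(1+o(1))/\sqrt{2q}$. The supremum of $R_K/R_{\rm sep}$ is thus at least $3-o(1)$. Since $R_K\le R_{\rm SCR}\le3R_{\rm sep}$, both limits equal $3$. ∎

## Appendix D. Proof of Theorem 4

The middle inequality follows from the ordering of the risks. Theorem 2 gives $R_{\rm SCR}/R_{\rm sp}\le2\kappa$, so we may assume that $1-J$ is smaller than an absolute constant. In this appendix, $C$ denotes varying absolute constants.

**Lower bound.** Put $\delta=1-s$ and $p_0=0$. Let two spikes tend to $-s$ and $s$, with masses $1/\delta$ and $1/6$. By Theorem 1(a),
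$$E_{\rm sep}\to\frac{(1+(2-\delta)/6)^2}{\delta+(2-\delta)^2/6}=\frac83+O(\delta).$$
With $t=\sqrt{6\delta}$, the limit of (A.2) is
$$2t\cdot\frac{t^{-2}}{1/3}\,(1+O(t))=\frac6t+O(1).$$
The ratio of the second limit to the first is $9/(4t)+O(1)=3\sqrt3/(4\sqrt{1-J})+O(1)$.

**Upper bound.** By Theorem 1(c), we may assume that there is a downward spike. Put $E=E_{\rm SCR}$ and
$$P=\sum_{\lambda_j\ge0}p_j,\qquad D_i=\sum_{\lambda_j<0}p_j\ell_j^{\,i}\quad(i=0,1,2).$$
The sum $P$ includes $j=0$.

*Step 1: terms of order $E$.* Taking $\tau=1$ in (A.5) gives $E_{\rm sep}\ge(1-J)D_0\ge D_1$, since downward spikes have $\ell\le1-J$. Taking $\tau=1/2$ gives $E_{\rm sep}\ge3P/4$, since $\theta(1-\lambda)^2\le1$ for $\lambda\ge0$ and the downward terms are nonnegative. Finally, $E_{\rm sep}\ge U^2/W$, where $U\ge JD_1$ and $W\le D_2+4P$. By Theorem 3,
$$P+(1-J)D_0+D_1+\frac{D_1^2}{P+D_2}\le CE.\tag{D.1}$$

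*Step 2: a bound for every $f$.* For an upward spike, $\ell\rho(x)\ge J\ell^2/(\lambda x_j)=c\ge J$ on the bulk. Also $(1-\ell m)^2\ge(m-1)_+^2$ whenever $\ell\ge1$. Hence, for all $j$ with $\lambda_j\ge0$,
$$\Pi_j(f)\le1-J\Big\{(m'-1)_+^2+\int(f-m')^2d\mu_0\Big\},$$
where $m'\in\mathbb R$ minimizes the expression in braces.

For a downward spike, $\ell\rho(x)\ge J\ell^2/x$ on the bulk. By (3.1), $\int x^{-1}d\mu_0=\kappa$. Put
$$m_*=\kappa^{-1}\int\frac fx\,d\mu_0,\qquad I=\int\frac{(f-m_*)^2}x\,d\mu_0 .$$
Using the inequality $\alpha^2+J\kappa\beta^2\ge J(\alpha+\beta)^2$, we get
$$\Pi_j(f)\le1-(1-\ell m)^2-J\kappa\ell^2(m-m_*)^2-J\ell^2I\le1-J(1-\ell m_*)^2-J\ell^2I .$$
Summing over all components gives $\sum_jp_j\Pi_j(f)\le P+(1-J)D_0+J\Phi$, where
$$\Phi=2D_1m_*-D_2m_*^2-D_2I-P(m'-1)_+^2-P\int(f-m')^2d\mu_0 .$$

If $P\le D_2$, then $\Phi\le D_1^2/D_2\le CE$, and the proof is complete. Assume now that $P>D_2$, and put $\eta=D_2/P$. Pointwise,
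$$(f-m')^2+\frac\eta x(f-m_*)^2\ge\frac\eta{x+\eta}(m_*-m')^2 .$$
Let $t>0$ correspond to $\eta$ in (3.1). Then $G:=\int\eta(x+\eta)^{-1}d\mu_0=t/(1+t)$. From $\eta\le t(t+1-J)$ we obtain
$$1/G\le1+(1-J)/\eta+\eta^{-1/2}.$$
Since $m_*\le1+(m'-1)_++(m_*-m')$, completing two squares gives
$$\Phi\le2D_1+\frac{D_1^2}P+\frac{D_1^2}{PG}\le2D_1+\frac{2D_1^2}P+(1-J)\frac{D_1^2}{D_2}+\frac{D_1^2}{\sqrt{PD_2}}.$$
Now use $D_1^2\le D_0D_2$ and (D.1), and take the supremum over $f$:
$$E_{\rm sp}\le CE+\frac{D_1^2}{\sqrt{PD_2}}.\tag{D.2}$$

By (D.1), the last term is at most $C_0E/\sqrt\eta$ for an absolute constant $C_0$. If $\eta\ge C_0^2(1-J)$, the theorem follows, because $1<3\sqrt3/4$. We may therefore assume that $\eta\le C(1-J)$.

*Step 3: a matching choice of the two parameters.* Put
$$\tau=\max\Big\{1,\frac{D_1}{3P}\Big\},\qquad k_0=\frac{(1-J)D_1}{2D_2}\ge\frac12 .$$
Let $k=k_0$ if $k_0\ge1$, and $k=0$ otherwise. We use $\gamma_1=\infty$ and $\gamma_2=k/(\tau+k)$, at scale $\tau$.

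By (A.8) and $\tau\ge1$, every upward spike has score at least $4\tau(1-\tau)$. The same is true of component $0$.

For a downward spike, $\tilde k=\tau(h-1)$ equals $\tau k(1-\ell)/(\tau+k\ell)$. Thus $0\le\tilde k\le k$ and $k-\tilde k\le\ell(\tau+k)^2$. By (A.1), its score divided by $\ell$ is
$$2(\tau+a\tilde k)-\ell(\tau+a\tilde k)^2-a(1-a)\tilde k^2\ \ge\ 2\tau+\{2ak-a(1-a)k^2\}-3\ell(\tau+k)^2.\tag{D.3}$$

To bound the expression in braces, put $y=1-a$ and $\chi=2\ell/(1-J)$. Then
$$\frac{2y}{1+y}=\frac{2J\ell}{(\lambda+J)^2+J(1-J)}\le\chi .$$
This implies $a(1-a)\le\chi/2$ and $a\ge1-\chi+a(1-a)/2$. For $k\ge1$, it follows that
$$2ak-a(1-a)k^2\ge2k(1-\chi)-\tfrac12k(k-1)\chi .$$
With weights $p_j\ell_j/D_1$, the average of $\chi$ over the downward spikes is $1/k_0$. So the braces in (D.3) have average at least $\frac32(k_0-1)$ if $k_0\ge1$, and they vanish otherwise. In both cases, the average is at least $\frac43(k_0-1)$.

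Our choice of $\tau$ gives
$$2\tau D_1+4P\tau(1-\tau)\ge\frac43D_1+\frac{2D_1^2}{9P}.$$
Adding all the weighted scores, we find
$$E\ge H-3D_2(\tau+k)^2,\qquad H=\frac43k_0D_1+\frac{2D_1^2}{9P}=\frac{2(1-J)D_1^2}{3D_2}+\frac{2D_1^2}{9P}.$$
Since $\tau+k\le3k_0+D_1/(3P)$, we have
$$D_1(\tau+k)\le\tfrac94H,\qquad\frac{D_2}{D_1}(\tau+k)\le\tfrac32(1-J)+\tfrac13\eta\le C(1-J).$$
Therefore $E\ge\{1-C(1-J)\}H$. The inequality of arithmetic and geometric means gives
$$H\ge\frac{4\sqrt{1-J}}{3\sqrt3}\cdot\frac{D_1^2}{\sqrt{PD_2}}.$$
Substituting these two bounds in (D.2) proves the theorem. ∎

## Appendix E. Proof of Theorem 5

Put $w=\sqrt M\hat w$, so that $w^Te=1$. By Theorem 4, it suffices to show that $w^T\Sigma w\ge R_{\rm sp}-o_P(1)$. We compare a tilted uniform frame with a Gaussian matrix, a device familiar from the study of spherical integrals [16]. Constants in this appendix may depend on $J$ and the model.

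*Step 1: what the rule sees.* Subtract the known mean, and let $S$ be the average of the $n$ outer products. Fact 1 applies to this matrix too. By sufficiency, we may take $w$ to be a function of $S$ and independent randomness.

Write $S=O\Lambda O^T$, with independent uniform signs on the columns of $O$. Put
$$\Xi=(\xi_0,\dots,\xi_r)=O^T(v_0,\dots,v_r),\qquad\beta=(\sqrt{b_j})_{j=0}^r,\qquad g=\Xi\beta=O^Te .$$
The Wishart density shows that, given $\Lambda$, the frame $\Xi$ has density proportional to
$$\exp\Big\{\frac n2\sum_j\frac{\lambda_j}{\ell_j}\,\xi_j^T\Lambda\xi_j\Big\}\tag{E.1}$$
with respect to the uniform law on frames.

The joint law of $O$ and the $v_j$ is invariant under rotations that fix $e$, and these rotations leave $(\Lambda,\Xi)$ unchanged. Thus, given $(\Lambda,\Xi)$, the matrix $O$ is uniform on $\{O:Og=e\}$. Consequently, $q=O^Tw/\|w\|$ can be represented as a function of $(\Lambda,g)$ and independent randomness.

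*Step 2: Gaussian comparison.* Split $\Xi$ into its $r$ outlier rows $\Xi^o$ and its bulk rows $\Xi^b$, and split $\Lambda$ and $q$ likewise. Condition on $\Lambda$, $\Xi^o$ and the independent randomness. It is enough to treat sequences of conditioning values along which the limits of Fact 1 hold. The row of outlier $j$ is then $\pm\sqrt{a_j}$ times the $j$th coordinate vector, up to $o(1)$. Also,
$$\Gamma:=(\Xi^b)^T\Xi^b\to\operatorname{diag}(1-a_j).$$

Let $Z$ have independent entries $Z_{ij}\sim N(0,\rho_j(\Lambda_i)/(nJ))$, where $i$ runs over the bulk rows and $0\le j\le r$. The functions $\rho_j$ are bounded above and away from zero near the bulk. Since $\int\rho_j\,d\mu_0=1-a_j$, the matrix $B=Z^TZ$ satisfies $B-\Gamma\to0$ in probability. Moreover, $J/\rho_j(x)=\lambda_j(x_j-x)/\ell_j$ for $j\ge1$. Comparison with (E.1) shows that $\Xi^b$ has the law of $Z$ given $B=\Gamma$.

Let $T_B$ be the upper triangular Cholesky factor of $B$, taken in an orthonormal basis whose first vector is $\beta$. Set $Z'=ZT_B^{-1}T_\Gamma$. Then
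$$Z'\beta=\sqrt{\beta^T\Gamma\beta}\;Z\beta/\|Z\beta\|$$
is a function of $Z\beta$. Given $B$, the frame $F=ZT_B^{-1}$ has density proportional to the bulk part of (E.1), evaluated at $FT_B$. Hence, for small $\zeta>0$, two facts hold on the event $\|B-\Gamma\|\le\zeta$:

- $\|Z'-Z\|\le C\zeta$.
- The conditional law of $Z'$ given $B$ is at least $e^{-Cn\zeta}$ times the law of $\Xi^b$.

Near the bulk, define $\phi_j=\sqrt{b_j}\rho_j/\sum_ib_i\rho_i$. The vector
$$L_j(Z)=Z_{\cdot j}-\phi_j(\Lambda^b)Z\beta$$
is centered Gaussian and independent of $Z\beta$. Its covariance is at most $(C/n)I$. If $q$ is evaluated at $g=(\Xi^o\beta,Z'\beta)$, it follows that
$$\Pr\{|(q^b)^TL_j(Z)|>\varepsilon/2\}\le2e^{-n\varepsilon^2/C}.$$
For $\zeta$ small in terms of $\varepsilon$, the two facts transfer this bound to the actual data:
$$\Pr\{|(q^b)^TL_j(\Xi^b)|>\varepsilon\}\le\frac{2e^{Cn\zeta-n\varepsilon^2/C}}{\Pr\{\|B-\Gamma\|\le\zeta\}}\to0 .$$

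For $j\ge1$, extend $\phi_j$ continuously so that $\phi_j(x_i)=1_{\{i=j\}}/\sqrt{b_j}$. The outlier rows of $\xi_j-\phi_j(\Lambda)g$ then tend to zero. We conclude that
$$w^Tv_j=w^T\phi_j(S)e+o_P(\|w\|),\qquad j\ge1.\tag{E.2}$$

*Step 3: conclusion.* In the space $L^2(\sum_jb_j\mu_j)$, we have $\langle f,\phi_j\rangle=\sqrt{b_j}\,m_j$. Therefore
$$X(f)=\langle f,1\rangle,\qquad Y(f)=\|f\|^2+\sum_{j\ge1}\lambda_j\langle f,\phi_j\rangle^2\ge\Big(\min_{0\le j\le r}\ell_j\Big)\|f\|^2 .$$
Let $f$ maximize $2X-Y$ on the span of $1,\phi_1,\dots,\phi_r$. Then $f+\sum_j\lambda_j\langle f,\phi_j\rangle\phi_j=1$ in this space, and $X(f)=Y(f)>0$. Fact 1 and (E.2) give
$$w^T\Sigma f(S)e=w^Te+o_P(\|w\|)=1+o_P(\|w\|).$$
On the event $w^T\Sigma w\le R_{\rm sp}$, the norm $\|w\|$ is bounded. There the Cauchy–Schwarz inequality yields
$$w^T\Sigma w\ge\frac{1-o_P(1)}{Y(f)}=R(f)-o_P(1)\ge R_{\rm sp}-o_P(1).\qquad∎$$
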